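\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\renewcommand{\L}{\mathcal{L}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Exchangeability and Infinite Previsions:\\
A de Finetti Theorem with Outliers for Sums of Products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what becomes of de Finetti's representation theorem when previsions of
unbounded random variables are allowed to be infinite. The theorem fails, and
we prove a replacement for sums of products $f_1(X_1)\cdots f_k(X_k)$.
Previsions for such variables, finite or not, are coherent with the
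exchangeability of an infinite sequence if and only if, for every $N\geq k$,
they are a finitely additive mixture of samples of size $N$ that are
independent and identically distributed except for $k$ outliers. For $k\geq2$,
fewer outliers do not suffice, and the restriction to sums of products cannot
be dropped. The proof rests on a finite de Finetti theorem that has no error
term. As a consequence, it is decidable whether finitely many rational or
infinite previsions for polynomials with rational coefficients are coherent
with exchangeability.
\end{abstract}

\section{Introduction}
De Finetti (1937) showed that an agent who regards an infinite sequence of
events as exchangeable bets as if the events were independent and identically
distributed (i.i.d.) given a parameter. Hewitt and Savage (1955) extended the
result to general observations. Diaconis and Freedman (1980) bounded its error
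for finite sequences, and de Cooman, Quaeghebeur and Miranda (2009) proved a
version for lower previsions of bounded gambles.

Schervish, Seidenfeld and Kadane (2013) extended coherence to unbounded random
variables whose previsions may be infinite. In their theory a probability does
not determine an expectation, so a representation of exchangeable
probabilities does not settle what exchangeability demands of previsions. In
fact it demands less than one would expect. Suppose that the observations are
nonnegative and $P(X_1)=1$. Every mixture of i.i.d.\ models then has
$P(X_1X_2)\geq1$. Now draw without replacement from an urn with one ball marked
$M$ and $M-1$ balls marked 0. The means of $X_1$ and $X_1X_2$ are 1 and 0,
however large $M$ is. By Lemma~\ref{lem:exch} below, the previsions $P(X_1)=1$
and $P(X_1X_2)=0$ are therefore coherent with the exchangeability of the whole
infinite sequence. They force $P(X_1^2)=\infty$.

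The trouble in this example comes from a single outlier. Our main result says
that, for sums of products $f_1(X_1)\cdots f_k(X_k)$, every departure from de
Finetti's theorem is accounted for by $k$ outliers in an arbitrarily large
i.i.d.\ sample. No measurability or integrability is assumed. When previsions
can be infinite, a small error in probability need not be a small error in
prevision, so the proof requires an exact statement about finite urns.

The closest earlier work of which we know concerns finite exchangeability and
positive polynomials. Models that are i.i.d.\ outside a few positions were
used by Renner (2007), whose finite-dimensional quantum de Finetti theorem has
an exponentially small error. Exact representations are known with signed
mixing measures (Kerns and Sz\'ekely, 2006) and with signed correction terms
(Carlier, Friesecke and V\"ogler, 2023). Ours is exact, has nonnegative
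weights, and uses a number of outliers that does not grow with the urn. In
dual form, the problem is to identify the functions whose $U$-statistics are
nonnegative for all large samples. For a finite sample space this is the
problem of P\'olya's theorem with zeros, which has been solved in terms of the
faces of the simplex. (See de Angelis and Tuncel, 2001, on Handelman's
theorem, and Castle, Powers and Reznick, 2011.) For symmetric forms in real
variables, Blekherman and Riener (2021) identify the closure of this set of
functions. We characterize the set itself, for sums of products on an
arbitrary sample space.

Section~\ref{sec:prelim} defines mixtures and exchangeability for infinite
previsions. Section~\ref{sec:classical} gives a condition under which the
classical representation survives. Section~\ref{sec:finite} proves the exact
finite theorem, and Section~\ref{sec:rep} derives the representation theorem
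and shows that it is sharp. Section~\ref{sec:real} gives a unique, countably
additive representation for a class of finite previsions.
Section~\ref{sec:decide} applies the finite theorem to the problem of deciding
coherence.

\section{Previsions, Mixtures and Exchangeability}\label{sec:prelim}
We use only marginal previsions. A {\em random variable} is a real-valued
function on a nonempty set of states. The following notions are those of
Schervish et al.\ (2013).

\begin{definition}
Let $P$ assign a prevision in $[-\infty,\infty]$ to each member of a
collection of random variables. An {\em acceptable gamble} is a finite sum of
terms $\alpha(Y-c)$, with $Y$ in the collection and $\alpha,c$ real, where
$c=P(Y)$ if $P(Y)$ is finite, $\alpha\geq0$ if $P(Y)=\infty$, and
$\alpha\leq0$ if $P(Y)=-\infty$. We call $P$ {\em coherent} if $\sup W\geq0$
for every acceptable gamble $W$. A {\em finitely additive expectation} is a
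monotone, extended-real-valued functional $L$ such that $L(1)=1$ and
$L(\alpha Y+\beta Z)=\alpha L(Y)+\beta L(Z)$ unless the right-hand side has
the form $\infty-\infty$. Here $0\times\pm\infty=0$.
\end{definition}

Our finitely additive expectations will always be defined on all random
variables. The next result combines Lemmas 4 and 6 of Schervish et al.\ (2013)
with their Theorem 2, the fundamental theorem of prevision.

\begin{proposition}\label{pro:ftp}
A collection of previsions is coherent if and only if it is the restriction of
a finitely additive expectation.
\end{proposition}

Note also that the pointwise limit of a sequence of finitely additive
expectations along an ultrafilter is a finitely additive expectation. The
reason is that $[-\infty,\infty]$ is compact and addition is continuous on the
open set of pairs for which it is defined.

Let $S$ be a nonempty set, let $\Omega$ be the set of infinite sequences in
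$S$, and let $X_1,X_2,\ldots$ be the coordinates. A {\em kernel of order $k$}
is a function $h:S^k\to\Real$. We identify it with the random variable
$h(X_1,\ldots,X_k)$, so that it is also a kernel of each higher order. A
probability is {\em simple} if it is a finite mixture of point masses
$\delta_x$. We write $\mu(h)$ for the integral of $h$ with respect to $\mu$.

\begin{definition}
Let $\{\mu_t:t\in\Theta\}$ be a family of simple probabilities on $S^k$. A
collection $P$ of previsions for kernels of order $k$ is a {\em mixture} of
the family if there is a finitely additive expectation $\Pi$ with state space
$\Theta$ such that $P(h)=\Pi(t\mapsto\mu_t(h))$ for every $h$ in the
collection.
\end{definition}

\begin{lemma}\label{lem:mix}
$P$ is a mixture of $\{\mu_t:t\in\Theta\}$ if and only if
$\sup_t\mu_t(W)\geq0$ for every acceptable gamble $W$.
\end{lemma}
\begin{proof}
Assign the prevision $P(h)$ to the random variable $t\mapsto\mu_t(h)$. The
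acceptable gambles for this assignment are the functions $t\mapsto\mu_t(W)$,
so the result is Proposition~\ref{pro:ftp} on $\Theta$. (If one function
receives two different previsions, then $\mu_t(W)$ is a negative constant for
some acceptable $W$, and both conditions fail.)
\end{proof}

\begin{definition}
A finitely additive expectation $L$ on $\Omega$ is {\em exchangeable} if
$L(Y\circ\pi)=L(Y)$ for every $Y$ and every permutation $\pi$ of finitely many
coordinates. A collection of previsions is {\em exchangeably coherent} if it
is the restriction of such an $L$.
\end{definition}

Write $(M)_k=M(M-1)\cdots(M-k+1)$, with $(M)_0=1$. For a kernel $h$ of order
$k\leq M$, let
\[U_Mh(x_1,\ldots,x_M)=\frac1{(M)_k}\sum h(x_{i_1},\ldots,x_{i_k}),\]
where the sum is over distinct $i_1,\ldots,i_k\in\{1,\ldots,M\}$. This is the
mean of $h$ for draws without replacement from the urn $x_1,\ldots,x_M$. Each
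value of $U_{M+1}h$ is an average of values of $U_Mh$. Hence a constant bound
on $U_Mh$ remains valid as $M$ increases.

\begin{lemma}\label{lem:exch}
A collection $P$ of previsions for kernels is exchangeably coherent if and
only if, for every acceptable gamble $W$, $\sup U_MW\geq0$ for all $M$ for
which $U_MW$ is defined (equivalently, for all large $M$).
\end{lemma}
\begin{proof}
For the ``only if'' direction, let $L$ be an exchangeable extension of $P$.
The terms of $U_Mh(X_1,\ldots,X_M)$ all have the same prevision, so
$L(U_Mh)=L(h)$, even if this value is infinite. Thus the previsions for the
kernels of order $M$ are a mixture of urns of size $M$, and
Lemma~\ref{lem:mix} applies.

For the ``if'' direction, Lemma~\ref{lem:mix} provides, for each $M$, a
finitely additive expectation $\Pi_M$ on $S^M$ with $\Pi_M(U_Mh)=P(h)$ for all
kernels of order $M$ in the collection. Fix $s\in S$, and define
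\[L_M(Y)=\Pi_M\Bigl(x\mapsto\frac1{M!}\sum_\pi
Y(x_{\pi(1)},\ldots,x_{\pi(M)},s,s,\ldots)\Bigr),\]
where $\pi$ runs over the permutations of $\{1,\ldots,M\}$. Then $L_M$ is
invariant under these permutations and agrees with $P$ on kernels of order
$M$. The limit of $L_M$ along a nonprincipal ultrafilter is an exchangeable
extension of $P$.
\end{proof}

\section{When the Classical Representation Holds}\label{sec:classical}
A {\em diagonal} of a kernel $h$ is a random variable
$h(X_{i_1},\ldots,X_{i_k})$ in which some index is repeated. The usual
comparison of sampling with and without replacement, as in Diaconis and
Freedman (1980), works as long as the diagonals have finite previsions.

\begin{proposition}\label{pro:classical}
Let $L$ be exchangeable. There is a finitely additive expectation $\Pi$ on the
set of simple probabilities $\theta$ on $S$ such that
$L(h)=\Pi(\theta\mapsto\theta^k(h))$ for every $k$ and every kernel $h$ of
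order $k$ whose diagonals all have finite previsions.
\end{proposition}
\begin{proof}
Let $\theta_M=M^{-1}\sum_{i\leq M}\delta_{X_i}$, and let $\Pi(g)$ be the limit
of $L(g(\theta_M))$ along a nonprincipal ultrafilter. The random variable
$\theta_M^k(h)$ is an average of $M^k$ terms, of which $(M)_k$ have prevision
$L(h)$. The others are diagonals, whose previsions take only finitely many
values. Hence
\[L(\theta_M^k(h))=\frac{(M)_k}{M^k}L(h)+O(1/M)\longrightarrow L(h).\qedhere\]
\end{proof}

For example, if $S=\Real$ and $L(|X_1|^p)<\infty$, the classical
representation holds for all kernels that satisfy
\begin{equation}\label{eq:growth}
|h(x_1,\ldots,x_k)|\leq C(1+|x_1|^p+\cdots+|x_k|^p)
\end{equation}
for some $C$. With $p=2$ this covers $X_1X_2$. No smaller exponent will do,
even when the underlying probability is countably additive and i.i.d.

\begin{example}
Let $S=\Real$. To each Borel kernel that satisfies (\ref{eq:growth}) for some
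$p\in[0,2)$, assign its mean under i.i.d.\ standard normal observations. In
addition, set $P(X_1X_2)=-1$. No mixture of i.i.d.\ models gives $X_1X_2$ a
negative prevision. Nevertheless, these previsions are exchangeably coherent.
Fix $M\geq2$, and for large $t$ let $\eta=(M)_2/(2t^2)$. With probability
$1-\eta$, let $X_1,\ldots,X_M$ be i.i.d.\ standard normal, and with
probability $\eta$, let them be a random permutation of $(t,-t,0,\ldots,0)$.
The mean of $X_1X_2$ is $-1$. The mean of every other kernel of order $M$ in
the collection tends to its prevision as $t\to\infty$, since $\eta t^p\to0$.
So for each acceptable $W$ and each large $M$, the common mean of $W$ and
$U_MW$ tends to 0. Hence $\sup U_MW\geq0$.
\end{example}

\section{A Finite Theorem with No Error Term}\label{sec:finite}
We now introduce the models that take the place of i.i.d.\ sampling, and the
kernels to which they apply.

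\begin{definition}
Let $0\leq r\leq N$, let $\theta$ be a simple probability on $S$, and let
$x=(x_1,\ldots,x_r)\in S^r$. Take the points $x_1,\ldots,x_r$ together with
$N-r$ independent draws from $\theta$, and arrange them in uniformly random
order. We call the resulting distribution an {\em $r$-outlier model of size
$N$}. The mean under this model of a kernel $h$ of order $k\leq N$ is denoted
$E_{N,\theta,x}(h)$.
\end{definition}

Clearly $E_{N,\theta,x}(h)$ is an average of values of $U_Nh$. Also, a model
with fewer than $r$ outliers is a finite mixture of $r$-outlier models of the
same size, as one sees by conditioning on some of the draws from $\theta$.

\begin{definition}
Let $\V$ be a linear space of real-valued functions on $S$ that contains the
constants. A {\em product kernel of order $k$ over $\V$} is a finite sum of
functions $f_1(x_1)\cdots f_k(x_k)$ with all $f_i\in\V$. A {\em product
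kernel} is a product kernel over some $\V$.
\end{definition}

For each product kernel, $\V$ can be taken to be finite-dimensional.
Polynomials are product kernels, as are all kernels on a finite set $S$.

We will use Hoeffding's decomposition of a $U$-statistic. Neither $U_Nh$ nor
$E_{N,\theta,x}(h)$ changes when $h$ is symmetrized, so suppose that $h$ is
symmetric and of order $k$. By integration, regard $h$ as a $k$-linear form on
finitely supported signed measures. Given $\theta$ and points $x_i$, put
$v_i=\delta_{x_i}-\theta$. For a set $I$ of indices, let
\begin{equation}\label{eq:D}
D_I=(k)_{|I|}\,h\bigl((v_i)_{i\in I},\theta,\ldots,\theta\bigr)
\end{equation}
if $|I|\leq k$, and let $D_I=0$ otherwise. Then
\begin{equation}\label{eq:expand}
E_{N,\theta,x}(h)=\sum_{I\subseteq\{1,\ldots,r\}}\frac{D_I}{(N)_{|I|}}.
\end{equation}
To see this, write each $\delta_{x_i}$ as $\theta+v_i$, expand by
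multilinearity, and note that the outliers indexed by $I$ all land in the
first $k$ positions with probability $(k)_{|I|}/(N)_{|I|}$. When $r=N$, the
left-hand side of (\ref{eq:expand}) is $U_Nh(x)$, whatever $\theta$ is.

We also need a way to choose which balls of an urn to treat as outliers.
Theorem 3.1 of Batson, Spielman and Srivastava (2012), with their sparsity
parameter equal to 4, says the following. If $\F$ is an $n$-dimensional space
of real functions on a finite set $A$, then there are weights $s_a\geq0$, at
most $4n$ of them nonzero, such that
\begin{equation}\label{eq:bss}
\sum_{a\in A}f(a)^2\leq\sum_{a\in A}s_af(a)^2\leq9\sum_{a\in A}f(a)^2
\quad\mbox{for all }f\in\F.
\end{equation}
(Their statement concerns vectors whose outer products sum to the identity.
Apply it to the vectors in $\F$ that represent the evaluations $f\mapsto
f(a)$.) In the next lemma we enlarge $\F$ in order to bound the weights, a
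device known from the subsampling of frames. (See Bartel, Sch\"afer and
Ullrich, 2023.)

\begin{lemma}\label{lem:select}
Let $q$ and $d$ be positive integers, let $A$ be a nonempty set with
$|A|\leq qd$, and let $\F$ be a space of real functions on $A$ of dimension at
most $d$. There exist $G\subseteq A$ with $|G|\leq8d$ and functions $\tau_i$
on $A$, for $i\in G$, such that $f=\sum_{i\in G}f(i)\tau_i$ for all $f\in\F$
and $\sum_{a\in A}\tau_i(a)^2\leq9q$ for all $i\in G$.
\end{lemma}
\begin{proof}
Partition $A$ into at most $d$ blocks of size at most $q$. Apply
(\ref{eq:bss}) to the span of $\F$ and the indicators of the blocks, which has
dimension at most $2d$. Let $G=\{a:s_a>0\}$. The second inequality in
(\ref{eq:bss}), applied to the indicators, gives $s_a\leq9q$ for all $a$. The
first then gives $\|f\|^2\leq9q\|f|_G\|^2$ for $f\in\F$, in Euclidean norms.
So $f|_G\mapsto f$ is a well-defined linear map of norm at most $3\sqrt q$ on
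a subspace of $\Real^G$. Extend it to $\Real^G$ by orthogonal projection, and
let $\tau_i$ be the image of the $i$th coordinate vector.
\end{proof}

\begin{theorem}\label{thm:finite}
Let $h$ be a product kernel of order $k$ over a space $\V$ of dimension at
most $d$, and let $N\geq k$. Suppose that $h$ has nonnegative mean under every
$k$-outlier model of size $N$. Then $U_Mh\geq0$ everywhere on $S^M$ for all
\[M\geq(12k)^4N^2d.\]
\end{theorem}
\begin{proof}
We may assume that $h$ is symmetric and that $M=qd$, where $q=(12k)^4N^2$. Fix
$x=(x_1,\ldots,x_M)\in S^M$.

The first step is to set aside a small fraction of the balls. Let
$\ell=864k^3N$. Apply Lemma~\ref{lem:select} $k\ell$ times in succession, each
time to the set of indices not yet selected and to the functions $a\mapsto
f(x_a)$ with $f\in\V$. Let $O$ be the union of the $k\ell$ disjoint sets so
selected, and let $R$ be the set of remaining indices. Then
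\begin{equation}\label{eq:size}
|O|\leq8dk\ell=\frac{M}{3N},
\end{equation}
so the indices are never exhausted. Divide the selected sets into $k$ groups
of $\ell$ sets each, with unions $O_1,\ldots,O_k$. For $i\in O$ and $a\in R$,
let $\lambda_i(a)=\tau_i(a)/\ell$. Averaging the $\ell$ representations within
a group gives
\begin{equation}\label{eq:reproduce}
f(x_a)=\sum_{i\in O_m}\lambda_i(a)f(x_i)
\quad\mbox{for $f\in\V$, $a\in R$ and $1\leq m\leq k$.}
\end{equation}
Moreover, with $\rho=1/(2k)$,
\begin{equation}\label{eq:column}
\sum_{a\in R}\lambda_i(a)^2\leq\frac{9q}{\ell^2}=\rho^2
\quad\mbox{for all }i\in O.
\end{equation}

Let $\theta=|R|^{-1}\sum_{a\in R}\delta_{x_a}$, and define $v_i$ and $D_I$ as
in (\ref{eq:D}). Then $\sum_{a\in R}v_a=0$. Taking $f=1$ in
(\ref{eq:reproduce}) shows that $\sum_{i\in O_m}\lambda_i(a)=1$. Hence $v_a$
and $\sum_{i\in O_m}\lambda_i(a)v_i$ give the same integral to every member of
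$\V$. Since $h$ is a product kernel over $\V$, either one may be substituted
for the other in any argument of $h$. By (\ref{eq:expand}),
$U_Mh(x)=T_0+T_1$, where
\[T_0=\sum_{I\subseteq O}\frac{D_I}{(M)_{|I|}},\qquad
T_1=\sum_{I\subseteq O}\ \sum_{\emptyset\ne J\subseteq R}
\frac{D_{I\cup J}}{(M)_{|I|+|J|}}.\]
We will compare both terms with
\[T^*=\sum_{I\subseteq O}\frac{|D_I|}{(M)_{|I|}}.\]

The second step is to show that $T_0\geq T^*/3$. In this step, $I$ and $J$
range over subsets of $O$ with at most $k$ elements. Let $e_I$ be the mean of
$h$ under the model of size $N$ with outliers $(x_i)_{i\in I}$ and sampling
distribution $\theta$. By hypothesis, $e_I\geq0$. By (\ref{eq:expand}),
$e_I=\sum_{J\subseteq I}D_J/(N)_{|J|}$. Inclusion--exclusion gives
\begin{equation}\label{eq:mobius}
\frac{D_I}{(M)_{|I|}}=\gamma_{|I|}\sum_{J\subseteq I}(-1)^{|I|-|J|}e_J,
\qquad\mbox{where }\gamma_r=\frac{(N)_r}{(M)_r}.
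\end{equation}
Since $\gamma_{r+1}/\gamma_r\leq N/M$, (\ref{eq:size}) implies that, for each
$J$,
\[\sum_{I\supsetneq J}\gamma_{|I|}\leq
\gamma_{|J|}\sum_{t\geq1}\left(\frac{|O|N}{M}\right)^t
\leq\frac{\gamma_{|J|}}2.\]
Sum (\ref{eq:mobius}) over $I$, and collect the coefficient of each $e_J$. The
result is
\[T_0\geq\frac12\sum_J\gamma_{|J|}e_J,\qquad
T^*\leq\frac32\sum_J\gamma_{|J|}e_J,\]
which completes the second step.

The last step is to show that $|T_1|\leq T^*/3$. Fix $j\geq1$ and
$I\subseteq O$ with $|I|+j\leq k$, and define the symmetric $j$-linear form
\[\Phi(\cdot,\ldots,\cdot)=(k)_{|I|+j}\,
h\bigl((v_i)_{i\in I},\cdot,\ldots,\cdot,\theta,\ldots,\theta\bigr).\]
For $a=(a_1,\ldots,a_j)\in R^j$, the sum of the signs of the permutations
$\sigma$ of $\{1,\ldots,j\}$ with $a\circ\sigma=a$ is 1 if the entries of $a$
are distinct and is 0 otherwise. Therefore
\begin{equation}\label{eq:cycles}
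\sum_{J\subseteq R,\,|J|=j}D_{I\cup J}=\frac1{j!}\sum_\sigma
\operatorname{sgn}(\sigma)\sum_{a:\,a\circ\sigma=a}
\Phi(v_{a_1},\ldots,v_{a_j}).
\end{equation}
The inner sum has one free index for each cycle of $\sigma$. If $\sigma$ has a
fixed point, that sum vanishes, because $\sum_{a\in R}v_a=0$. In particular,
(\ref{eq:cycles}) is 0 when $j=1$.

Suppose that $\sigma$ has no fixed point. At least $j$ of the sets
$O_1,\ldots,O_k$ are disjoint from $I$, say $O_{m_1},\ldots,O_{m_j}$. In the
$t$th argument of $\Phi$, replace $v_{a_t}$ by
$\sum_{i\in O_{m_t}}\lambda_i(a_t)v_i$. The inner sum in (\ref{eq:cycles})
becomes
\[\sum_{i_1\in O_{m_1}}\cdots\sum_{i_j\in O_{m_j}}
D_{I\cup\{i_1,\ldots,i_j\}}
\prod_{C}\Bigl(\sum_{a\in R}\prod_{t\in C}\lambda_{i_t}(a)\Bigr),\]
where $C$ runs over the cycles of $\sigma$. Each cycle has at least two
elements. Apply the Cauchy--Schwarz inequality and (\ref{eq:column}) to two of
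them, and use $|\lambda_i(a)|\leq\rho$ for the rest. This bounds the absolute
value of the factor for $C$ by $\rho^{|C|}$. Different tuples
$(i_1,\ldots,i_j)$ give different $j$-element subsets of $O\setminus I$, so
\[\Bigl|\sum_{J\subseteq R,\,|J|=j}D_{I\cup J}\Bigr|\leq
\rho^j\sum_{J'\subseteq O\setminus I,\,|J'|=j}|D_{I\cup J'}|.\]
Divide by $(M)_{|I|+j}$, and sum over $I$ and over $j\geq2$. For each $j$, a
set with at most $k$ elements arises as $I\cup J'$ in at most $\binom kj$
ways. Hence
\[|T_1|\leq T^*\sum_{j\geq2}\binom kj\rho^j
\leq\Bigl(e^{1/2}-\frac32\Bigr)T^*\leq\frac{T^*}3.\]
Together with the second step, this gives $U_Mh(x)\geq0$.
\end{proof}

For a finite sample space, Theorem~\ref{thm:finite} is a statement about
ordinary probabilities.

\begin{corollary}
Let $X_1,\ldots,X_M$ have an exchangeable distribution on a set with $d$
elements. If $N\geq k$ and $M\geq(12k)^4N^2d$, then the distribution of
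$(X_1,\ldots,X_k)$ is exactly that of the first $k$ observations under a
finite mixture of $k$-outlier models of size $N$.
\end{corollary}
\begin{proof}
The distributions of the first $k$ observations under these models form a
compact subset of a finite-dimensional space, so their convex hull is compact.
If the given distribution were outside the hull, some kernel $h$ would have
nonnegative mean under all of the models and negative mean under the given
distribution. But $h$ has the same mean as $U_Mh$, which is nonnegative by
Theorem~\ref{thm:finite}.
\end{proof}

Neither the exponent of $N$ nor the exponent of $d$ in
Theorem~\ref{thm:finite} can be lowered.

\begin{example}
Let $k=2$. First, take $S=\{-1,1\}$, $N\geq4$ and $h=x_1x_2+6/(N)_2$. If $y$
is $N-2$ times the mean of $\theta$, then
\[(N)_2E_{N,\theta,x}(h)=6+2x_1x_2+2(x_1+x_2)y+\frac{N-3}{N-2}y^2\geq0,\]
because the coefficient of $y^2$ is at least $1/2$. For an urn whose entries
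sum to 0 or 1, $U_Mh\leq6/(N)_2-1/M$. So $U_Mh\geq0$ requires
$M\geq N(N-1)/6$.

Second, take $|S|=d$, $N\geq8$ and $h=2d\,1_{\{x_1=x_2\}}-1$. With probability
at least $1/2$, neither of the first two observations is an outlier, and they
are then equal with probability at least $1/d$. So $h$ satisfies the
hypothesis of Theorem~\ref{thm:finite}. For an urn with distinct entries,
$U_Mh=-1$. So $U_Mh\geq0$ requires $M>d$.
\end{example}

\section{The Representation Theorem}\label{sec:rep}
We can now say what exchangeability requires of previsions for product
kernels. The collection of kernels may be infinite, and they need not share a
finite-dimensional space $\V$.

\begin{theorem}\label{thm:rep}
Let $P$ be a collection of previsions, finite or infinite, for product kernels
of order $k$. Then $P$ is exchangeably coherent if and only if, for every
$N\geq k$, it is a mixture of $k$-outlier models of size $N$.
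\end{theorem}
\begin{proof}
For the ``if'' direction, let $W$ be an acceptable gamble. For every
$N\geq k$, Lemma~\ref{lem:mix} gives
\[\sup U_NW\geq\sup_{\theta,\,x\in S^k}E_{N,\theta,x}(W)\geq0.\]
By Lemma~\ref{lem:exch}, $P$ is exchangeably coherent.

For the ``only if'' direction, suppose that $P$ is not such a mixture for some
$N$. By Lemma~\ref{lem:mix}, there are an acceptable gamble $W$ and
$\epsilon>0$ such that $-W-\epsilon$ has nonnegative mean under every
$k$-outlier model of size $N$. Since $W$ is a finite sum, $-W-\epsilon$ is a
product kernel of order $k$ over a finite-dimensional space. By
Theorem~\ref{thm:finite}, $U_MW\leq-\epsilon$ for all large $M$. By
Lemma~\ref{lem:exch}, $P$ is not exchangeably coherent.
\end{proof}

Under each of these models, the probability that one of $X_1,\ldots,X_k$ is an
outlier is at most $k^2/N$. For bounded kernels, the effect of the outliers
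therefore disappears as $N\to\infty$, and the classical representation
results. For unbounded kernels, all $k$ outliers can be needed, even for a
single polynomial.

\begin{example}
Let $k\geq2$, let $S$ be the nonnegative integers, and define
\[h=(x_1\cdots x_k)^{2k}g-x_1\cdots x_k,\qquad
g=\Bigl(\sum_{i<j}(x_i-x_j)^2-(k-1)\Bigr)^2.\]
Consider an urn with one ball marked $t+1$, $k-1$ balls marked $t$, and all
other balls marked 0. The kernel $h$ vanishes if one of its arguments is 0,
and $g(t+1,t,\ldots,t)=0$. So $U_Mh=-(t+1)t^{k-1}/\binom Mk$ for this urn.
Thus $\inf U_Mh=-\infty$ for all $M\geq k$, and $P(h)=-\infty$ is exchangeably
coherent by Lemma~\ref{lem:exch}.

We show that this prevision is not a mixture of $(k-1)$-outlier models of any
size $N\geq2k-1$. For every $i$,
\begin{equation}\label{eq:lower}
h(x)\geq x_1^{2k^2}1_{\{x_1=\cdots=x_k\}}-(kx_i)^k.
\end{equation}
This is clear if some argument is 0 or if all of them are equal. In the
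remaining cases, either $g\geq1$ and $h\geq0$, or $g=0$ and
$x_j\leq x_i+k-1\leq kx_i$ for all $j$.

With $k-1$ outliers, at least one of the first $k$ observations is a draw from
$\theta$. All of them are draws from $\theta$ with a probability $\beta>0$
that depends only on $N$ and $k$. Condition on the positions of the outliers,
and use (\ref{eq:lower}) with an index $i$ that is not one of those positions.
Writing $\theta_n=\theta(\{n\})$, we get
\[E_{N,\theta,x}(h)\geq\sum_{n\geq1}
\bigl(\beta\theta_n^kn^{2k^2}-k^k\theta_nn^k\bigr).\]
If $\theta_n\leq n^{-k-2}$, the $n$th term is at least $-k^kn^{-2}$. Otherwise
$\theta_n^{k-1}n^{2k^2}\geq n^{k^2-k+2}\geq n^{k+2}$, and the term is at least
$\theta_nn^k(\beta n^2-k^k)$. That quantity is at least $-k^kn^k$, and it is
nonnegative once $\beta n^2\geq k^k$. So the means of $h$ under these models
have a common finite lower bound, and no mixture of them gives $h$ the
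prevision $-\infty$.
\end{example}

The restriction to product kernels is also needed, however many outliers are
allowed.

\begin{example}
Let $S$ be the positive integers, and let $h=2^{x_1}1_{\{x_1=x_2\}}$. Since
$U_Mh=0$ for urns with distinct entries, $P(h)=0$ is exchangeably coherent.
For every simple $\theta$, the Cauchy--Schwarz inequality gives
\[\theta^2(h)=\sum_n2^n\theta_n^2\geq
\frac{(\sum_n\theta_n)^2}{\sum_n2^{-n}}=1.\]
Hence, if $N\geq r+2$, every mixture of $r$-outlier models of size $N$ gives
$h$ a prevision of at least $(N-r)_2/(N)_2>0$.
\end{example}

\section{Finite Previsions and Outliers at Infinity}\label{sec:real}
The mixture in Theorem~\ref{thm:rep} is finitely additive and depends on $N$.
In this section we treat a case in which the outliers can be located at points
at infinity, and the representation becomes countably additive and unique.

Let $K$ be a compact metric space, and let $u\geq0$ be a continuous function
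on $K$ such that $S=\{u>0\}$ is dense. Let $Z=\{u=0\}$. Let $\V$ consist of
the functions $f$ on $S$ for which $uf$ has a continuous extension $\bar f$ to
$K$, and let $\L$ be the space of product kernels over $\V$ of all orders. For
example, take $K=[-\infty,\infty]$ and $u(x)=1/(1+|x|)$. Then $\V$ consists of
the continuous functions $f$ on $\Real$ for which $f(x)/|x|$ has finite limits
at $\pm\infty$. In this section, $\theta$ ranges over the set $\Delta$ of all
countably additive Borel probabilities on $S$.

Call a sequence $Q_0,Q_1,\ldots$ {\em admissible} if each $Q_r$ is a finite
Borel measure on $Z^r\times\Delta$ that is symmetric in its first $r$
coordinates, $Q_0$ is a probability, and $\int\theta(1/u)^n\,dQ_r<\infty$ for
all $r$ and $n$.

\begin{theorem}\label{thm:real}
The formula
\begin{equation}\label{eq:real}
P\Bigl(\prod_{i=1}^kf_i(X_i)\Bigr)=\sum_{I\subseteq\{1,\ldots,k\}}
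\int\prod_{i\in I}\bar f_i(z_i)\prod_{i\notin I}\theta(f_i)\,
dQ_{|I|}\bigl((z_i)_{i\in I},\theta\bigr),
\end{equation}
extended by linearity, gives a one-to-one correspondence between admissible
sequences and exchangeably coherent assignments of finite previsions to all of
$\L$.
\end{theorem}
\begin{proof}
A real-valued $P$ on $\L$ is exchangeably coherent if and only if it is
linear, monotone, permutation invariant, and has $P(1)=1$. Necessity is clear.
Sufficiency follows from Lemma~\ref{lem:exch}, because $P(U_MW)=P(W)=0$ for
every acceptable $W$.

Given such a $P$, the Stone--Weierstrass and Riesz theorems provide unique
finite symmetric measures $\nu_k$ on $K^k$, with $\nu_0=1$, such that
\begin{equation}\label{eq:nu}
P\Bigl(\prod_{i=1}^kf_i(X_i)\Bigr)=\int\prod_{i=1}^k\bar f_i(x_i)\,d\nu_k.
\end{equation}
Taking $f_{k+1}=1$, so that $\bar f_{k+1}=u$, shows that
\begin{equation}\label{eq:consistent}
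\nu_k\mbox{ is the marginal on $K^k$ of }u(x_{k+1})\,\nu_{k+1}.
\end{equation}
Conversely, finite symmetric measures that satisfy $\nu_0=1$ and
(\ref{eq:consistent}) define such a $P$ through (\ref{eq:nu}). It is well
defined and monotone by (\ref{eq:consistent}) and the density of $S$ in $K$.

Let $m_{r,n}$ be the restriction of
$u(x_{r+1})\cdots u(x_{r+n})\,\nu_{r+n}$ to $Z^r\times S^n$. It is symmetric
in its first $r$ coordinates and in its last $n$ coordinates. By symmetry, the
measures $m_{r,n}$ with $r+n=k$ determine $\nu_k$. Since $u$ vanishes on $Z$,
(\ref{eq:consistent}) holds for all $k$ if and only if each $m_{r,n}$ is the
marginal of $m_{r,n+1}$. Kolmogorov's theorem then gives, for each $r$, a
finite measure on $Z^r\times S^\infty$ that is exchangeable in the
coordinates from $S$. Let $Q_r$ be the joint law under this measure of
$z\in Z^r$ and the limit $\theta$ of the empirical distributions of those
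coordinates. The countably additive de Finetti theorem, applied to the
restriction of the measure to each set $\{z\in B\}$, gives
\begin{equation}\label{eq:mrn}
m_{r,n}=\int\delta_z\times\theta^n\,dQ_r(z,\theta)\quad\mbox{for all }n,
\end{equation}
and shows that no other $Q_r$ does so. Uniqueness makes $Q_r$ symmetric in
$z$. Also $\nu_{r+n}(Z^r\times S^n)=\int\theta(1/u)^n\,dQ_r$, so the sequence
is admissible. In the other direction, each admissible sequence defines,
through (\ref{eq:mrn}), finite symmetric measures $\nu_k$ that satisfy
$\nu_0=1$ and (\ref{eq:consistent}). Finally, splitting the integral in
(\ref{eq:nu}) according to the set $I$ of coordinates that lie in $Z$ gives
(\ref{eq:real}).
\end{proof}

If $f$ is bounded, then $\bar f=0$ on $Z$. So for bounded factors only the
term $I=\emptyset$ remains in (\ref{eq:real}), and $Q_0$ is the usual prior.
The measures $Q_1,Q_2,\ldots$ can be chosen without regard to $Q_0$. The
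previsions in the Introduction arise when $Q_0$ is the unit mass at
$\theta=\delta_0$, $Q_1$ is the unit mass at $(\infty,\delta_0)$, and the
other measures vanish.

\section{Deciding Coherence}\label{sec:decide}
Lemma~\ref{lem:exch} tests exchangeable coherence by infinitely many
inequalities in unboundedly many variables. For polynomials,
Theorem~\ref{thm:finite} reduces the test to a fixed number of variables. We
use the theorem of Tarski (1951) that each first-order formula about the
ordered field $\Real$ can be converted by an algorithm into an equivalent
formula without quantifiers.

\begin{theorem}\label{thm:decide}
Let $S\subseteq\Real^s$ be a nonempty semialgebraic set described with
rational coefficients, and let $h_1,\ldots,h_n$ be polynomial kernels with
rational coefficients. Specify which $h_i$ have prevision $\infty$ and which
have prevision $-\infty$. Then the set of finite previsions for the remaining
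$h_i$ that make the whole collection exchangeably coherent is semialgebraic,
and a description of it with rational coefficients can be computed from these
data.
\end{theorem}
\begin{proof}
Choose $k$, and a space $\V$ spanned by $d$ monomials including 1, so that all
of the $h_i$ are product kernels of order $k$ over $\V$. The acceptable
gambles are the polynomials $W=\sum_{i=1}^n\alpha_i(h_i-c_i)$, where $\alpha$,
$c$ and the finite previsions are subject to finitely many linear equations
and inequalities. By Lemma~\ref{lem:exch} and rescaling, the collection fails
to be exchangeably coherent if and only if some acceptable $W$ satisfies
\begin{equation}\label{eq:book}
U_MW\leq-1\quad\mbox{for some }M.
\end{equation}

Form $D_I$ as in (\ref{eq:D}) from the symmetrization of $W$, a point
$x\in S^k$ and a simple $\theta$. It depends on $\theta$ only through the
integrals of members of $\V$. By Carath\'eodory's theorem, we may suppose that
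$\theta$ has at most $d$ atoms. For real $t\geq k$, the statement
\begin{equation}\label{eq:formula}
\sum_{I\subseteq\{1,\ldots,k\}}\frac{D_I}{(t)_{|I|}}\leq-1
\quad\mbox{for all $x\in S^k$ and all such $\theta$}
\end{equation}
is therefore a first-order formula in $\alpha$, $c$ and $t$.

We claim that (\ref{eq:book}) holds if and only if (\ref{eq:formula}) holds
for all sufficiently large real $t$. If (\ref{eq:book}) holds, then
(\ref{eq:expand}) shows that (\ref{eq:formula}) holds for all large integers
$t$. For fixed $W$, the set of $t$ that satisfy (\ref{eq:formula}) is a finite
union of points and intervals, so it contains all large real numbers.
Conversely, if (\ref{eq:formula}) holds for an integer $t\geq k$, then
Theorem~\ref{thm:finite}, applied to $-W-1$, gives (\ref{eq:book}).

Thus exchangeable coherence is expressed by a first-order formula in the
finite previsions, and Tarski's theorem completes the proof.
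\end{proof}

In particular, exchangeable coherence of such a collection is decidable when
its finite previsions are rational. If it holds, the greatest lower bound and
least upper bound for the prevision of one more polynomial with rational
coefficients are algebraic or infinite, and they can be computed.

\section{Discussion}
When previsions may be infinite, exchangeability no longer makes an agent's
previsions a mixture of i.i.d.\ models, even for random variables whose own
previsions are finite. For product kernels of order $k$, the exact substitute
is a mixture of arbitrarily large i.i.d.\ samples with $k$ outliers. The
outliers are unnecessary when the diagonals have finite previsions. In the
setting of Theorem~\ref{thm:real}, they appear as a sequence of measures that
supplement the prior and that the agent's probabilities do not reveal.

We have not treated conditional previsions, and we make no uniqueness claim
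for the mixtures in Theorem~\ref{thm:rep}. The bound in
Theorem~\ref{thm:finite} has the best exponents in $N$ and in $d$ separately,
but we have not determined its best joint dependence on $k$, $N$ and $d$.

\end{document}
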